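\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sv}{\mathsf{s}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\hs}{\mathcal{S}}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Minimax size of the spurious eigenvalues created by smoothing curve time series in Besov balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curves are usually smoothed one at a time before the dimension of a curve time series is estimated, and wavelet thresholding has been proposed for this step. We show that such a smoother cannot both beat the linear rate and preserve the dimension, when the curves lie in a ball of $B^s_{p,\infty}$, with $1\le p<2$ and $\beta=s+1/2-1/p>0$, and are observed in Gaussian white noise. Let $R_0$ and $R_1$ be the minimax and linear minimax rates. Consider all smoothers with maximal risk at most $R$, where $CR_0\le R\le R_1$. The minimax value, over $d$-dimensional series, of the $j$-th covariance eigenvalue of the smoothed signal has exact order $R_0(R_0/R)^{p\beta}j^{-1-(1+p)/d}$. This holds from $j=d+1$ up to a constant times a power of $R_1/R$, with a logarithmic loss in the range when $p=1$. Hard thresholding attains the bound. Apart from finitely many initial indices, the square of this rate governs the lagged operator used to estimate the dimension. Every rate-optimal smoother therefore makes the residual bootstrap report an arbitrarily large dimension for some $d$-dimensional series, once the noise is small and the series is long.
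\end{abstract}

\section{Introduction}

Time series of curves are often modelled through a few scalar scores, and the number of scores has to be estimated. The curves themselves are seldom available. The analyst has noisy records, and turns each record into a curve by smoothing it. This raises the question of how much of the estimated dimension is produced by the smoother.

Hall and Vial (2006) studied the dimension of functional data under a low-noise assumption. Bathia, Yao and Ziegelmann (2010) removed that assumption by using lagged covariances, and proposed a sequential bootstrap test. Fonseca and Pinheiro (2018) gave a wavelet version of the method and extended its theory to aggregate curves. One of their procedures applies hard thresholding to the observed curves before the eigenanalysis. This is attractive, because thresholding converges faster than every linear smoother for spatially inhomogeneous curves (Donoho and Johnstone 1998). The theory of the dimension estimator, however, assumes that the error in the smoothed curves is white noise. The bias of a smoother is a function of the signal, and so it inherits the serial dependence of the signal.

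That nonlinearity can create factors is an old observation in psychometrics (McDonald 1965). For functional data, Chakraborty and Panaretos (2022) point out that the relation between the ranks before and after smoothing is unknown, and they design a test that avoids smoothing. H\"ormann and Jammoul (2022) preprocess all curves jointly. The closest lower bounds that we know are those of Low (1995) and Derumigny and Schmidt-Hieber (2023), which show that a small variance forces a large bias. A large bias does not imply a larger dimension, since a linear smoother never increases the dimension. Nonlinearity does not imply a much larger dimension either, since a polynomial smoother of fixed degree keeps it bounded.

Here we bound the spurious eigenvalues themselves, for every measurable smoother that treats the curves one at a time. We work with Besov balls with $1\le p<2$ and Gaussian white noise. Theorem \ref{T:pop} gives the minimax order of the $j$-th eigenvalue under a constraint on the risk. It is sharp jointly in the noise level, the risk and $j$, over an explicit range of $j$. Theorem \ref{T:sample} carries the result to the sample eigenvalues and to the bootstrap. In this setting, no other smoother can give the thresholded procedure of Fonseca and Pinheiro both a nonlinear rate and a guarantee of finding the right dimension. On the other hand, hard thresholding with suitable thresholds distorts the spectrum as little as possible, up to constants. We know of no earlier lower bound on the dimension created by an arbitrary smoother.

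Section \ref{S:dim} sets out the model, and Section \ref{S:wav} introduces the smoothers and the rates. Two special cases are worked out in Section \ref{S:cases}. The results are stated and proved in Section \ref{S:theory}, and their limits are discussed in Section \ref{S:disc}.

\section{Functional dimension after smoothing}\label{S:dim}

Let $\{\psi_{\nu k}\}$ be an orthonormal wavelet basis of $L^2=L^2[0,1]$, with $2^\nu$ wavelets at level $\nu\ge0$. The scale function is appended to level $0$. Write $f_{\nu k}=\langle f,\psi_{\nu k}\rangle$. Fix $1\le p<2$ and $s$ with $\beta=s+1/2-1/p>0$, and consider the Besov ball
\[
\cB=\Big\{f:\ \Big(\sum_k|f_{\nu k}|^p\Big)^{1/p}\le 2^{-\nu\beta}\ \text{ for all }\nu\Big\}.
\]
For $d\ge1$, let $\cP_d$ be the class of strictly stationary series $X=\{X_t\}$ with values in $\cB$, with covariance operator of rank $d$, and with $\sum_{k\ge1}\varrho_k\le1$. Here $\varrho_k$ is the maximal correlation between $\{X_t\}_{t\le0}$ and $\{X_t\}_{t\ge k}$.

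The record at time $t$ is the array
\[
Z_t=\{\langle X_t,\psi_{\nu k}\rangle+\sigma e_{t\nu k}\}_{\nu,k},\qquad 0<\sigma\le1,
\]
where the $e_{t\nu k}$ are independent standard normal variables, independent of $X$. A \emph{smoother} is any measurable map $T$ from arrays to $L^2$. It may depend on $\sigma,s,p$ and $d$. With $\e_f$ denoting expectation when the curve is $f$, its maximal risk and its mean map are
\[
\cR(T)=\sup_{f\in\cB}\e_f\|T(Z)-f\|^2,\qquad F(f)=\e_fT(Z).
\]
When the risk is finite, the smoothed curves satisfy
\[
Y_t=T(Z_t)=F(X_t)+\varepsilon_t ,
\]
where the $\varepsilon_t$ are independent and centred given $X$. This is the model of Bathia et al.\ (2010), but its signal is $F(X_t)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator $\Sigma$ of $F(X_t)$. Those with $j>d$ are spurious.

Put $(f\otimes g)u=\langle g,u\rangle f$ and fix a maximal lag $q\ge1$. For $1\le k\le q$ and $n\ge2q$, let
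\[
M_k=\e\{(Y_t-\e Y_t)\otimes(Y_{t+k}-\e Y_t)\},\qquad
\hat M_k=\frac1{n-q}\sum_{t=1}^{n-q}(Y_t-\bar Y)\otimes(Y_{t+k}-\bar Y).
\]
The operator $M_k$ is also the lag-$k$ autocovariance of $F(X_t)$. The dimension is read from the eigenvalues $\theta_j$ of $K=\sum_{k\le q}M_kM_k^*$, which are estimated by the eigenvalues $\hat\theta_j$ of $\hat K=\sum_{k\le q}\hat M_k\hat M_k^*$.

To test $\theta_{d_0+1}=0$, let $\hat P$ project on the first $d_0$ eigenfunctions of $\hat K$. The bootstrap curves are
\[
Y_t^{\rm b}=\bar Y+\hat P(Y_t-\bar Y)+\epsilon_t^{\rm b},
\]
with $\epsilon^{\rm b}_t$ drawn with replacement from the residuals $(I-\hat P)(Y_t-\bar Y)$. They give eigenvalues $\theta^{\rm b}_j$. The test rejects at level $\alpha$ if $P^*(\theta^{\rm b}_{d_0+1}>\hat\theta_{d_0+1})<\alpha$, where $P^*$ is the exact resampling law. The estimate $\hat d$ is the first $d_0$ that is not rejected.

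\section{Wavelet based smoothers and their rates}\label{S:wav}

The minimax rate and the linear minimax rate over $\cB$ are (Donoho and Johnstone 1998)
\[
R_0=\sigma^{4s/(2s+1)}\quad\text{and}\quad R_1=\sigma^{4\beta/(2\beta+1)} .
\]
Since $\beta<s$, we have $R_0/R_1\to0$ as $\sigma\to0$. Truncating the wavelet expansion attains the rate $R_1$ and gives $\lambda_{d+1}=0$. We therefore consider risks $R_0\le R\le R_1$.

Let $\nu_0$ satisfy $2^{\nu_0}\le R/\sigma^2<2^{\nu_0+1}$. The smoother $T_R$ keeps all coefficients at levels $\nu\le\nu_0$. At a level $\nu>\nu_0$ it keeps those that exceed $\sigma\tau_\nu$ in absolute value, where $\tau_\nu=4(\nu-\nu_0)^{1/2}$, and sets the others to zero. Thresholds of this form are due to Delyon and Juditsky (1996).

The results involve three quantities:
\begin{equation}\label{E:rates}
S=\sigma^{2-p}\Big(\frac{\sigma^2}{R}\Big)^{p\beta}=R_0\Big(\frac{R_0}{R}\Big)^{p\beta},\qquad
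\gamma=1+\frac{1+p}{d},\qquad
N=\Big\{\frac{S^2}{\sigma^2R\,h(R/S)^2}\Big\}^{\frac{d}{d+1+2p}},
\end{equation}
where $h(x)=x^{(p-1)/(2-p)}$ if $p>1$ and $h(x)=1+\log x$ if $p=1$. Note that $S\le R$ and $\sigma^2\le R$. We shall prove that the minimax order of $\lambda_j$ is $Sj^{-\gamma}$ for $d<j\le cN$. For $p>1$, substitution gives
\begin{equation}\label{E:N}
N=(R_1/R)^{p/\{\zeta(d+1+2p)\}},\qquad \zeta=\frac{2-p}{d(2\beta+1)} .
\end{equation}
For $p=1$ the same expression is divided by $h(R/S)^{2d/(d+3)}$.

For thresholding, the source of the extra dimensions is visible. As the scores vary, each coefficient passes through the threshold zone at its own place, and the resulting local distortions are linearly independent. A general smoother may couple all the coefficients, and may pass from suppressing them to keeping them at any scale. The lower bound has to locate this passage using only the risk.

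From now on $c$ and $C$ are positive constants that may change from line to line. They depend only on $s,p,d,q$, unless a subscript shows a further dependence. The relation $\asymp$ holds up to such constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\hs}$ for the Hilbert--Schmidt norm and $\sv_j$ for the $j$-th singular value. We often use the inequalities
\[
\sv_{j+k-1}(G+G')\le\sv_j(G)+\sv_k(G'),\qquad \sv_{j+k-1}(GG')\le\sv_j(G)\,\sv_k(G').
\]

\section{Two special cases}\label{S:cases}

We describe what the results of Section \ref{S:theory} give at the two ends of the range of risks.

\subsection{Rate-optimal smoothers}

Let $R$ be a fixed, sufficiently large multiple of $R_0$, and let $\sigma$ be small. Constants here may depend on that multiple. Then $S\asymp R_0$ and $N\asymp\sigma^{-2d/\{(2s+1)(d+1+2p)\}}$. By Theorem \ref{T:pop}, each fixed spurious eigenvalue $\lambda_j$ has, in the worst case, the order of the whole risk. By Theorem \ref{T:sample}, every smoother with this risk admits a series in $\cP_d$ for which
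\[
\hat d\ \ge\ \big\lfloor c_\alpha\min\{n^{d/(2d+6)},\,N\}\big\rfloor
\]
with probability at least $1-\alpha$. The bound diverges whenever $n\to\infty$ and $\sigma\to0$, at any relative speed. The series depends on $n$ and $\sigma$, and its variance may be small.

For example, when $d=p=1$ the minimax order of $\lambda_j$ is $R_0j^{-3}$. The lower bound on $\hat d$ then has order $\min\{n^{1/8},\sigma^{-1/(4s+2)}\}$.

\subsection{Smoothers that keep the dimension bounded}

One might accept a few extra dimensions in exchange for a better rate. Let $1<p<2$ and $D\ge d$. Let $R^{(D)}$ be the infimum of $\cR(T)$ over the smoothers for which $K$ has rank at most $D$ for every $X\in\cP_d$. For $\sigma$ small enough, depending on $D$,
\begin{equation}\label{E:bounded}
c\,R_1D^{-\zeta(d+1+2p)/p}\le R^{(D)}\le C\,R_1D^{-\zeta}.
\end{equation}
For the lower bound, take such a smoother with $\cR(T)\le R_1$ and put $R=\max\{\cR(T),R_0\}$. Theorem \ref{T:pop}(i) forces $cN<D+1$. Now use (\ref{E:N}) and $R_0/R_1\to0$. The upper bound is Proposition \ref{P:poly}, with the largest odd $m$ such that $\binom{m+d}{d}\le D+1$.

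Thus any fixed bound on the dimension forces the linear rate. The two powers of $D$ in (\ref{E:bounded}) do not match.

\section{Theoretical results}\label{S:theory}

Proposition \ref{P:lower} is the lower bound at a single resolution level. Proposition \ref{P:upper} is the matching upper bound for thresholding. Proposition \ref{P:poly} shows that the range of $j$ in the lower bound has to be restricted. The two theorems follow.

\begin{prop}\label{P:lower}
There are constants $A\ge d$, $c$ and $C$, depending only on $p$ and $d$, with the following property. Let $r>0$, let $J$ be an integer with $r^p\le\rho\le J/A$, and let $\ell$ be a positive multiple of $4$ with
\begin{equation}\label{E:cond}
\ell^{d+1+2p}\,\rho\,h(\rho/r^p)^2\le c\,r^{2p}.
\end{equation}
Put $\Gamma=\{1,\dots,\ell\}^d$, $L=\ell^d$ and $U=\{x\in\re^J:\|x\|_p\le r\}$. For each $i\in\Gamma$, let $T^i$ be an estimator of $x$ from an $N(x,I_J)$ observation, with $\e_x|T^i-x|^2\le\rho$ on $U$ and with bias $b^i(x)$.

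Then there is an affine map $x(\cdot):\re^d\to\re^J$, with $x(i)\in U$ and $|x(i)|^2\le C\rho\ell^{2-p}$ for all $i\in\Gamma$, such that the $J\times L$ matrix $B$ with columns $b^i(x(i))$ satisfies
\[
\sv_{L/2}(B)^2\ge c\,r^p\ell^{-1-p}.
\]
\end{prop}

\begin{proof}
We draw the affine map at random, together with a $J\times L$ matrix $W$ such that $W^\top B$ is close to $-I$ whatever the estimators are. The choice of $W$ is suggested by the functional equation behind the Darmois--Skitovich theorem (Kagan, Linnik and Rao 1973).

Set $b^i=0$ outside $U$, so that $|b^i|^2\le\rho$ everywhere. The constant $A$ is chosen in Step 5, and until then $C$ does not depend on it. Let $M$ be the least positive integer with $2^{M(2-p)}\ge A\rho/r^p$, and put $H=\sum_{m=0}^{M-1}2^{m(p-1)}$. Then $2^{M(2-p)}\le2A\rho/r^p$ and $1\le H\le C_Ah(\rho/r^p)$. Choosing $c$ in (\ref{E:cond}) after $A$, we may assume that
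\begin{equation}\label{E:A}
A\rho\,\ell^{d+1+2p}H^2\le r^{2p}.
\end{equation}
In particular $r^p\ge A$.

\emph{Step 1: the random map.} Let $\kappa_0$ be a smooth odd function supported in $[-1,1]$, with $\int z\kappa_0(z)dz=1$. Let $\Phi$ be a real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. For $m\ge1$, let $\kappa_m$ be the convolution of $\kappa_0$ with $2^{-m}\Phi(2^{-m}\cdot)$. Since $\int\kappa_0=0$, the mean value theorem gives $|\kappa_m(z)|\le C4^{-m}(1+2^{-m}|z|)^{-5}$ for all $m\ge0$. Hence the functions $\eta_m(z)=2^m(\kappa_m-\kappa_{m+1})(2^mz)$ satisfy
\begin{equation}\label{E:eta}
|\eta_m(z)|\le C2^{-m}(1+|z|)^{-5},\qquad \hat\eta_m=0\ \text{ on }[-1/2,1/2].
\end{equation}
Let $\chi$ be a real Schwartz function on $\re^d$ with $\int\chi=1$, $\chi(0)=0$ and $\hat\chi(u)=0$ for $|u|>1/2$. A multiple of $|v|^2\chi_0(v)^2$ will do, where $\hat\chi_0\ne0$ is smooth, real, even and supported in the ball of radius $1/4$. Define probability densities on $\re\times\re^d$ and on $\re$ by
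\[
g(y,v)=c_d\,\ell^{-1}(1+|y|/\ell)^{-4}(1+|v|)^{-d-3},\qquad
g_+(z)=2^{1-M}(1+2^{-M}|z|)^{-5}.
\]
For a small $\delta>0$ and $0\le m<M$, put
\[
n_m=\delta r^p\ell^{-p}\{2^{-m(1+p/2)}+2^{-m}/H\},\qquad n_-=\delta r^p,\qquad n_+=\delta r^p2^{-Mp}.
\]
Draw the coordinates $x_1(\cdot),\dots,x_J(\cdot)$ independently, each with one of the following types.
\begin{itemize}
\item Type $m$, with probability $n_m/J$: $x_k(i)=2^m(y+i\cdot v)$, where $(y,v)$ has density $g$.
\item Type $-$, with probability $n_-/J$: $x_k(i)\equiv z$, where $z$ is uniform on $[-1,1]$.
\item Type $+$, with probability $n_+/J$: $x_k(i)\equiv z$, where $z$ has density $g_+$.
\item Null type, with the remaining probability: $x_k(i)\equiv0$.
\end{itemize}
The non-null types have total probability at most $C\delta r^p/J\le C\delta$. For $a\in\{p,2\}$,
\[
\e\sum_k\max_{i\in\Gamma}|x_k(i)|^a\le C\Big\{\sum_mn_m(2^m\ell)^a+n_-+n_+2^{Ma}\Big\}.
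\]
For $a=p$ this is at most $C\delta r^p$. Fix $\delta$, depending only on $p$ and $d$, so that the null type has probability at least $1/2$ and the event $\Omega=\{x(i)\in U\text{ for all }i\in\Gamma\}$ has probability at least $4/5$. For $a=2$, using $H\ge2^{(M-1)(p-1)}$, we get
\begin{equation}\label{E:size}
\e\max_i|x(i)|^2\le Cr^p(2^M\ell)^{2-p}\le CA\rho\ell^{2-p}.
\end{equation}

\emph{Step 2: the weights.} For $l\in\Gamma$ define
\[
W_{kl}=\frac{\eta_m(y+l\cdot v)\chi(v)}{n_m\,g(y,v)},\qquad
u^-_k=\frac{2\kappa_0(z)}{n_-},\qquad
u^+_k=\frac{\kappa_M(z)}{n_+\,g_+(z)},
\]
when coordinate $k$ has type $m$, type $-$ and type $+$, respectively. Each weight is zero on the other types.

The image of the finite signed measure $\eta_m(y+l\cdot v)\chi(v)\,dy\,dv$ under $(y,v)\mapsto y+i\cdot v$ has Fourier transform $\hat\eta_m(u)\hat\chi(u(i-l))$. This equals $\hat\eta_m(u)$ if $i=l$. If $i\ne l$ it vanishes identically, by (\ref{E:eta}) and $|i-l|\ge1$. For bounded measurable $f$, the sum over $m$ therefore telescopes:
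\[
\e\{W_{kl}f(x_k(i))\}=\frac{1_{\{l=i\}}}{J}\int(\kappa_0-\kappa_M)f
=1_{\{l=i\}}\,\e\{(u_k^--u_k^+)f(x_k(i))\}.
\]
Thus $w_{kli}=W_{kl}-1_{\{l=i\}}(u^-_k-u^+_k)$ satisfies
\begin{equation}\label{E:zero}
\e\{w_{kli}\mid x_k(i)\}=0 .
\end{equation}

We next bound the weights. Since $1+|y|/\ell\le C(1+|y+l\cdot v|)(1+|v|)$, on type $m$ we have
\[
|W_{kl}|\le C\ell\,2^{-m}n_m^{-1}(1+|y+l\cdot v|)^{-1}|\chi(v)|(1+|v|)^{d+7}.
\]
Summing first along a direction in which $v$ has its largest coordinate gives
\[
\sum_{l\in\Gamma}(1+|y+l\cdot v|)^{-2}\le C\ell^{d-1}(1+|v|^{-1}).
\]
As $\chi$ is a Schwartz function that vanishes at $0$, it follows that $\sum_lW_{kl}^2\le C\ell^{d+1}4^{-m}n_m^{-2}$ on type $m$. Bounding $n_m$ below by its second term and using (\ref{E:A}), and then bounding it by its first term, we obtain
\begin{equation}\label{E:W}
\rho\sum_lW_{kl}^2\le \frac CA,\qquad
\e\|W\|_{\hs}^2\le C\ell^{d+1}\sum_m\frac{4^{-m}}{n_m}\le CL\,\ell^{1+p}r^{-p}.
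\end{equation}
Also $|u_k^-|\le C/n_-$ and $|u_k^+|\le C2^{-M}/n_+$. By (\ref{E:A}) and the choice of $M$,
\begin{equation}\label{E:u}
\rho\,(u_k^-)^2\le \frac CA,\qquad \e|u^-|^2\le\frac CA,\qquad
\rho\,\e|u^+|^2\le\frac{C\rho}{r^p2^{M(2-p)}}\le\frac CA .
\end{equation}

\emph{Step 3: $W^\top B$ is nearly diagonal.} Write
\[
(W^\top B)_{li}=\Delta_{li}+1_{\{l=i\}}a_i,\qquad
\Delta_{li}=\sum_kw_{kli}\,b^i_k(x(i)),\qquad a_i=\langle u^--u^+,b^i(x(i))\rangle .
\]
Given the vector $x(i)$, the bias $b^i(x(i))$ is fixed. The variables $w_{kli}$, $k\le J$, are then independent, and they are centred by (\ref{E:zero}). Since the types are disjoint, (\ref{E:W}) and (\ref{E:u}) give
\begin{equation}\label{E:off}
\e\sum_l\Delta_{li}^2=\e\sum_kb^i_k(x(i))^2\Big\{\sum_lW_{kl}^2+(u_k^-)^2+(u_k^+)^2\Big\}\le \frac CA .
\end{equation}

\emph{Step 4: the diagonal is close to $-1$.} Fix $i$, and write $x=x(i)$ and $\mu(x)=\e_xT^i$. When $x\in U$,
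\[
1+a_i=\{1-\langle u^-,x\rangle\}-\langle u^+,b^i(x)\rangle+\langle u^-,\mu(x)\rangle .
\]
The variable $\langle u^-,x\rangle$ has mean $\int z\kappa_0(z)dz=1$ and variance at most $\e|u^-|^2$. By (\ref{E:u}), the first two terms have absolute mean at most $CA^{-1/2}$.

For the third term we use the Hammersley--Chapman--Robbins change of measure, which is also a tool of Derumigny and Schmidt-Hieber (2023). Put $V_k(x)=\e_x(T^i_k-x_k)^2$ on $U$ and $V_k=0$ elsewhere. Let $x^{(k)}$ be $x$ with its $k$-th coordinate set to zero. If $k$ has type $-$ and $x\in U$, then $x^{(k)}\in U$ and $|x_k|\le1$. The likelihood ratio of $x$ to $x^{(k)}$ has second moment $\exp(x_k^2)$, so the Cauchy--Schwarz inequality gives $|\mu_k(x)|\le2V_k(x^{(k)})^{1/2}$.

The vector $x^{(k)}$ is independent of the draw of coordinate $k$. It equals $x$ when that coordinate is null, which has probability at least $1/2$. Hence
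\[
\sum_k\e V_k(x^{(k)})\le2\,\e\sum_kV_k(x)\le2\rho .
\]
Using the same independence and $\e|u_k^-|=\|\kappa_0\|_1/J$, we get
\[
\e\{|\langle u^-,\mu(x)\rangle|1_{\{x\in U\}}\}\le\frac CJ\sum_k\e V_k(x^{(k)})^{1/2}\le C(\rho/J)^{1/2}\le CA^{-1/2}.
\]
Altogether, $\e\{|1+a_i|1_\Omega\}\le CA^{-1/2}$.

\emph{Step 5: conclusion.} The nuclear norm of $I+W^\top B$ is at most $L^{1/2}\|\Delta\|_{\hs}+\sum_i|1+a_i|$. By (\ref{E:off}) and Step 4, its integral over $\Omega$ is at most $CLA^{-1/2}$. Fix $A\ge d$ so that this is at most $L/40$.

By Markov's inequality, with probability at least $1/5$ the following hold together: $\Omega$ occurs, the nuclear norm is at most $L/8$, and $\|W\|^2_{\hs}$ and $\max_i|x(i)|^2$ are at most five times their means. Take such a realization. Then $\sv_{L/4+1}(I+W^\top B)\le1/2$, and hence
\[
\tfrac12\le\sv_{3L/4}(W^\top B)\le\sv_{L/4+1}(W)\,\sv_{L/2}(B).
\]
By (\ref{E:W}), $\sv_{L/4+1}(W)^2\le4\|W\|_{\hs}^2/L\le C\ell^{1+p}r^{-p}$. Together with (\ref{E:size}), this proves the proposition.
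\end{proof}

The upper bound concerns ridge functions of the scores. Widths of ridge functions with a given profile were studied, for Lebesgue measure, by Makovoz (1996) and Siegel and Xu (2024). Our scores have an arbitrary law. We use partitions that every hyperplane crosses in few cells, an idea from discrepancy theory (Matou\v sek 1996), and obtain them from two published facts.
\begin{itemize}
\item[(F1)] For every absolutely continuous probability on $\re^d$ and every integer $\ell\ge1$, there is a nonzero polynomial of degree at most $\ell$ such that each component of the complement of its zero set has mass at most $C_d\ell^{-d}$. This is the polynomial partitioning of Guth and Katz (2015), in the form given by Guth (2016).
\item[(F2)] The complement of the zero set of a nonzero polynomial of degree at most $\ell$ on $\re^d$ has at most $C_d\ell^d$ components (Warren 1968).
\end{itemize}

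\begin{prop}\label{P:upper}
Let $R_0\le R\le R_1$. Then $\cR(T_R)\le C_0R$, where $C_0\ge1$ depends only on $s$ and $p$. Moreover, for $T_R$ and every $X\in\cP_d$, we have $\lambda_j\le CSj^{-\gamma}$ for all $j>d$.
\end{prop}

\begin{proof}
Consider hard thresholding of $x+e$ at $\tau\ge1$, with $e$ standard normal. The error is at most $\tau+|e|$. If $|x|\le\tau/2$, its square is at most $x^2+e^21_{\{|e|>\tau/2\}}$. So the risk is at most $C\{\min(x^2,\tau^2)+\exp(-\tau^2/16)\}$. Since $\min(x^2,\tau^2)\le\tau^{2-p}|x|^p$, level $\nu>\nu_0$ contributes at most
\begin{equation}\label{E:level}
C\{(\sigma\tau_\nu)^{2-p}2^{-\nu p\beta}+\sigma^22^\nu\exp(\nu_0-\nu)\}
\end{equation}
to the risk of $T_R$. These terms add up to at most $C(S+R)$, and the levels $\nu\le\nu_0$ contribute at most $2R$. This proves the risk bound. The mean map $F$ is continuous on $\cB$, because its coefficients are continuous and (\ref{E:level}) controls the tails of $F(f)-f$ uniformly.

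The curve $X_t$ lies in the intersection of $\cB$ with an affine space of dimension $d$. Take a simplex of maximal volume in this intersection, with vertices $f^0,\dots,f^d$. By Cramer's rule,
\[
X_t=f^0+\sum_{a=1}^d\xi_a(f^a-f^0),\qquad \xi\in[-1,1]^d .
\]
We may assume that the law $\pi$ of $\xi$ is absolutely continuous. Indeed, we can replace $\xi$ by $(1-\delta)\xi+\delta\xi'$, with $\xi'$ independent and uniform on the standard simplex. The curve stays in $\cB$ by convexity, and $\Sigma$ converges in norm as $\delta\to0$.

The coefficients of $F(X_t)-X_t$ vanish for $\nu\le\nu_0$. For $\nu>\nu_0$ they have the form $\sigma b_\nu(y_{\nu k}+v_{\nu k}\cdot\xi)$, where $b_\nu$ is the convolution of $-z1_{\{|z|\le\tau_\nu\}}$ with the standard normal density. We have
\begin{equation}\label{E:b}
\|b_\nu'\|_1+\|b_\nu''\|_1\le C\tau_\nu^2,\qquad \sum_k|v_{\nu k}|^p\le C\sigma^{-p}2^{-\nu p\beta}.
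\end{equation}
Let $\mathcal V\subset L^2(\pi)$ be a finite-dimensional space that contains the affine functions. Projecting every coefficient of $F(X_t)$ on $\mathcal V$ gives a random curve whose covariance has rank below $\dim\mathcal V$. Therefore
\begin{equation}\label{E:tail}
\sum_{j\ge\dim\mathcal V}\lambda_j\le\sigma^2\sum_{\nu>\nu_0}\sum_k
\operatorname{dist}^2_{L^2(\pi)}\{b_\nu(y_{\nu k}+v_{\nu k}\cdot\xi),\mathcal V\}.
\end{equation}

Fix $\ell\ge1$. Multiply the polynomial in (F1) by $\prod_{a\le d}\prod_{|i|\le\ell}(\xi_a-i/\ell)$. Call cells those components of the complement of the resulting zero set that lie in the cube. By (F2) there are at most $C\ell^d$ cells. They carry all the mass, and each has mass at most $C\ell^{-d}$ and diameter at most $\sqrt d/\ell$. Applying (F2) inside a hyperplane shows that the hyperplane meets at most $C\ell^{d-1}$ cells. It meets none if the polynomial vanishes on it, and the claim is trivial when $d=1$. Let $\mathcal V$ consist of the functions that are affine on each cell, so that $\dim\mathcal V\le C_1\ell^d$.

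Fix $y$ and $v\ne0$, and write $b=b_\nu$. The map $\xi\mapsto y+v\cdot\xi$ sends a cell $O$ to an interval $I_O$ of length at most $C|v|/\ell$. Each real number lies in at most $C\ell^{d-1}$ of these intervals. On $I_O$, the best affine approximation of $b$ has uniform error
\[
E_O\le\min\Big\{\int_{I_O}|b'|,\ \frac{C|v|}{\ell}\int_{I_O}|b''|\Big\}.
\]
With $t=\tau_\nu^2\min(1,|v|/\ell)$, it follows from (\ref{E:b}) that $\max_OE_O\le Ct$ and $\sum_OE_O\le C\ell^{d-1}t$. Hence
\[
\sum_O\pi(O)E_O^2\le C\ell^{-1}t^2\le C\tau_\nu^4\,\ell^{-1-p}|v|^p .
\]
Substituting in (\ref{E:tail}) and using (\ref{E:b}) gives
\[
\sum_{j\ge C_1\ell^d}\lambda_j\le C\ell^{-1-p}\sigma^{2-p}\sum_{\nu>\nu_0}\tau_\nu^42^{-\nu p\beta}\le CS\ell^{-1-p}.
\]
For $j\ge2C_1$, take the largest $\ell$ with $C_1\ell^d\le j/2$. Then $\lambda_j\le Cj^{-1}S\ell^{-1-p}\le CSj^{-\gamma}$. For $d<j<2C_1$, use the whole cube as a single cell. Then $\dim\mathcal V=d+1$, and the same calculation gives $\sum_{j>d}\lambda_j\le CS$.
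\end{proof}

\begin{prop}\label{P:poly}
Let $m$ be odd and let $\sigma$ be small enough, depending on $m$. There is a smoother with risk at most $CR_1m^{-(2-p)/(2\beta+1)}$ for which $\lambda_j=\theta_j=0$ whenever $j\ge\binom{m+d}{d}$ and $X\in\cP_d$.
\end{prop}

\begin{proof}
Put $R=R_1m^{-(2-p)/(2\beta+1)}$ and define $\nu_0$ as before. Let $a=2^{-\nu_0\beta}$, so that $a^2m^{p-2}\asymp R$, and let $\nu_1=\nu_0+\lceil\beta^{-1}\log_2m\rceil$. The function $\sin(m\arcsin x)$ is a Chebyshev polynomial up to sign. So $G(x)=x-m^{-1}\sin(m\arcsin x)$ is a polynomial of degree at most $m$, with $G'(0)=0$ and $|G(x)-x|\le2\min(|x|,1/m)$ on $[-1,1]$.

Keep the levels $\nu\le\nu_0$ and discard the levels $\nu>\nu_1$. This costs at most $2R+Ca^2m^{-2}\le CR$. At the remaining levels, use the polynomial unbiased estimator of $aG(f_{\nu k}/a)$. The total squared bias is at most $C(a/m)^{2-p}a^p\le CR$. By the Hermite expansion, for $\sigma\le a$ one coefficient has variance
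\[
\sum_{i=1}^m\sigma^{2i}a^{2-2i}G^{(i)}(f_{\nu k}/a)^2/i!\le C_m\sigma^2(f_{\nu k}^2+\sigma^2)/a^2 .
\]
Since $2^{\nu_1}\sigma^2\le C_ma^2$, these variances add up to at most $C_m\sigma^2$, which is below $R$ for small $\sigma$. Every coefficient of $F(X_t)$ is a polynomial of degree at most $m$ in the $d$ scores. So $\Sigma$ has rank below $\binom{m+d}{d}$, and its range contains that of $K$.
\end{proof}

\begin{theorem}\label{T:pop}
Let $1\le p<2$, $\beta>0$ and $R_0\le R\le R_1$, and define $S,\gamma,N$ by (\ref{E:rates}).
\begin{itemize}
\item[(i)] For every smoother with $\cR(T)\le R$ and every $1\le j\le cN$, there is $X\in\cP_d$ with
\[
\lambda_j\ge cSj^{-\gamma}\qquad\text{and}\qquad\theta_j\ge cS^2j^{-2\gamma}.
\]
It can be taken to be a finite Markov chain whose $d$ nonzero covariance eigenvalues are at least $c$.
\item[(ii)] For $T_R$ and every $X\in\cP_d$, we have $\lambda_j\le CSj^{-\gamma}$ if $j>d$, and $\theta_j\le CS^2j^{-2\gamma}$ if $j>(q+1)d$.
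\item[(iii)] If also $R\ge C_0R_0$, then
\begin{align*}
\inf_{\cR(T)\le R}\ \sup_{X\in\cP_d}\lambda_j&\asymp Sj^{-\gamma},&& d<j\le cN,\\
\inf_{\cR(T)\le R}\ \sup_{X\in\cP_d}\theta_j&\asymp S^2j^{-2\gamma},&& (q+1)d<j\le cN .
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\rho=R/\sigma^2\ge1$. Choose the level $\nu$ with $A\rho\le J=2^\nu<2A\rho$, and put $r=\sigma^{-1}J^{-\beta}$. Then $cS/\sigma^2\le r^p\le S/\sigma^2\le\rho$. Let $\ell$ be the least multiple of $4$ with $\ell^d/2\ge j+d+1$. As $\ell^d\le Cj$, condition (\ref{E:cond}) holds when $j\le cN$.

The first $d$ basis functions $\phi_1,\dots,\phi_d$ lie below level $\nu$, since $J\ge d$. There is a constant $c_1>0$ such that, for $0<\chi_1\le c_1$, the curve
\[
f(i,x)=\chi_1\sum_{a=1}^d\frac{i_a}{\ell}\,\phi_a+\sigma\sum_{k=1}^Jx_k\psi_{\nu k}
\]
belongs to $\cB$ for all $i\in\Gamma$ and $x\in U$. Define $T^i$ by taking the level-$\nu$ coefficients of $T$, dividing by $\sigma$, and averaging over the data at all other levels. The law of those data depends on $i$ but not on $x$. By Jensen's inequality, $T^i$ has risk at most $\rho$ on $U$. Let $x(\cdot)$ and $B$ be given by Proposition \ref{P:lower}.

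Let $\iota_t$ be the stationary chain on $\Gamma$ that stays in place with probability $1/2$ and is otherwise redrawn uniformly. Put $X_t=f(\iota_t,x(\iota_t))$. This is an injective affine function of $\iota_t$, and $\varrho_k=2^{-k}$, so $X\in\cP_d$. For $\chi_1=c_1$, its components along $\phi_1,\dots,\phi_d$ show that its nonzero covariance eigenvalues are at least $c$.

The compression of $\Sigma$ to level $\nu$ is $\sigma^2L^{-1}\tilde B\tilde B^\top$, where $\tilde B$ has the columns $x(i)+b^i(x(i))$ minus their average. The columns of $\tilde B-B$ are affine in $i$, so this difference has rank at most $d+1$. Hence
\[
\lambda_j\ge\sigma^2L^{-1}\sv_{j+d+1}(B)^2\ge c\,\sigma^2r^p\ell^{-d-1-p}\ge cSj^{-\gamma}.
\]
For this chain $M_k=2^{-k}\Sigma$, so $\theta_j\ge\lambda_j^2/4$.

(ii) The bound on $\lambda_j$ is Proposition \ref{P:upper}. Consider the row of operators $\bM=[M_1,\dots,M_q]$, for which $\theta_j=\sv_j(\bM)^2$. For an orthogonal projection $Q$, put $\bM^Q=[QM_1Q,\dots,QM_qQ]$. Then
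\begin{equation}\label{E:rank}
\sv_j(\bM^Q)\le\sv_j(\bM),\qquad\operatorname{rank}(\bM-\bM^Q)\le(q+1)\operatorname{rank}(I-Q).
\end{equation}
Let $I-Q$ project on the first $a=\lfloor(j-1)/(q+1)\rfloor$ eigenfunctions of $\Sigma$. By the Cauchy--Schwarz inequality, $\|QM_kQ\|\le\lambda_{a+1}$. So $\theta_j\le\|\bM^Q\|^2\le q\lambda_{a+1}^2$. The claim follows because $a\ge d$ and $a+1\ge j/(q+1)$.

(iii) Combine (i) with (ii) for $T_{R/C_0}$, whose risk is at most $R$.
\end{proof}

\begin{theorem}\label{T:sample}
Under the assumptions of Theorem \ref{T:pop}, let $0<\alpha<1$ and $1\le j\le cN$.
\begin{itemize}
\item[(i)] Suppose that $j>2(q+1)d$ and $n\ge C_\alpha(R/S)^2j^{2\gamma}$. For every smoother with $\cR(T)\le R$, there is a series as in Theorem \ref{T:pop}(i) with $P(\hat\theta_j\ge cS^2j^{-2\gamma})\ge1-\alpha$. For $T_R$ and every $X\in\cP_d$, we have $P(\hat\theta_j\le CS^2j^{-2\gamma})\ge1-\alpha$.
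\item[(ii)] For every smoother with $\cR(T)\le R$, there is $X\in\cP_d$ such that the level-$\alpha$ bootstrap estimate satisfies
\[
P(\hat d\ge j)\ge1-\alpha\qquad\text{for all }n\ge C_\alpha(R/S)^2j^{2+6/d}.
\]
For the series of Theorem \ref{T:pop}(i), whose nonzero covariance eigenvalues are at least $c$, the same conclusion holds for all $n\ge C_\alpha S^{-2}j^{2\gamma}$.
\end{itemize}
\end{theorem}

\begin{proof}
Define $\hat\bM$ and $\hat\bM^Q$ from the $\hat M_k$ as above. Suppose that $\e(\|QY_t-f\|^2\mid X_t)\le v$ for some fixed curve $f$. We first show that
\begin{equation}\label{E:conc}
\e\|\hat\bM^Q-\bM^Q\|_{\hs}\le Cv\,n^{-1/2}.
\end{equation}
Put $Y_t'=Q(Y_t-\e Y_t)$ and $U_t=Y'_t\otimes Y'_{t+k}$. Conditional independence gives $\e\|U_t\|_{\hs}^2\le16v^2$. For $t'-t>k$, the covariance of $U_t$ and $U_{t'}$ is that of their conditional means given $X$. Expanding in an orthonormal basis bounds its trace by $16\varrho_{t'-t-k}v^2$. So the average of the $U_t$ has mean $QM_kQ$ and total variance at most $Cv^2/n$. Likewise, each average of the $Y_t'$ that occurs in $Q\hat M_kQ$ has second moment at most $Cv/n$. Centring at $\bar Y$ therefore changes the expected norm by at most $Cv/n$. This proves (\ref{E:conc}).

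(i) Let $I-Q$ project on the range of the covariance of $X_t$. Then $QX_t$ is constant, so (\ref{E:conc}) holds with $v=C_0R$. With $a=(q+1)d$, relation (\ref{E:rank}) for $\bM$ and $\hat\bM$ gives
\[
\theta_{j+a}^{1/2}-\|\hat\bM^Q-\bM^Q\|\le\hat\theta_j^{1/2}\le\theta_{j-a}^{1/2}+\|\hat\bM^Q-\bM^Q\| .
\]
Apply Theorem \ref{T:pop} at the indices $j+a$ and $j-a$, and then Markov's inequality.

(ii) Take the chain constructed in Theorem \ref{T:pop}(i), and let $v$ bound $\e(\|Y_t\|^2\mid X_t)$. If $\chi_1=c_1$, we may take $v=C$. If $\chi_1=\min(c_1,\sigma)$, the bound on $|x(i)|$ in Proposition \ref{P:lower} allows $v=CRj^{(2-p)/d}$. In both cases $\theta_j\ge cS^2j^{-2\gamma}$. Since $\gamma+(2-p)/d=1+3/d$, it suffices to prove the claim for $n\ge C_\alpha v^2/\theta_j$.

Let $\hat V=n^{-1}\sum_t\|Y_t-\bar Y\|^2$, so that $\e\hat V\le v$. Fix $d_0$ and put $g_t=\hat P(Y_t-\bar Y)$. Since $\hat P$ has rank $d_0$,
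\[
(\theta^{\rm b}_{d_0+1})^{1/2}\le\sum_{k=1}^q\Big\|\frac1{n-q}\sum_{t=1}^{n-q}(\epsilon_t^{\rm b}-\bar\epsilon^{\rm b})\otimes(g_{t+k}+\epsilon^{\rm b}_{t+k}-\bar\epsilon^{\rm b})\Big\|_{\hs}.
\]
Under $P^*$ the $\epsilon^{\rm b}_t$ are independent and centred, with second moment at most $\hat V$. For fixed $k$, the terms $\epsilon_t^{\rm b}\otimes(g_{t+k}+\epsilon^{\rm b}_{t+k})$ are therefore orthogonal, and their second moments add up to at most $Cn\hat V^2$. The terms that contain $\bar\epsilon^{\rm b}$ are bounded by the Cauchy--Schwarz inequality and $\e^*\|\bar\epsilon^{\rm b}\|^2\le\hat V/n$. Hence $\e^*(\theta^{\rm b}_{d_0+1})^{1/2}\le C\hat Vn^{-1/2}$, with $C$ independent of $d_0$.

By (\ref{E:conc}) with $Q=I$, with probability at least $1-\alpha$ we have both $\hat\theta_j\ge\theta_j/4$ and $\hat V\le2v/\alpha$. On this event, simultaneously for all $d_0<j$,
\[
P^*(\theta^{\rm b}_{d_0+1}>\hat\theta_{d_0+1})\le\frac{C\hat V}{(n\hat\theta_j)^{1/2}}\le\frac{Cv}{\alpha(n\theta_j)^{1/2}}<\alpha ,
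\]
provided that $C_\alpha$ is large. All these tests reject, and so $\hat d\ge j$.
\end{proof}

\section{Discussion}\label{S:disc}

For Besov balls with $1\le p<2$ and Gaussian white noise, we have found the least distortion of the spectrum that is compatible with a given smoothing risk, for indices up to $cN$. Aggregating the smoothed curves does not remove this distortion. For the chain in Theorem \ref{T:pop}, aggregation with fixed positive weights $\omega_u$ multiplies $M_k$, at lags beyond the window, by $(\sum_u\omega_u2^u)(\sum_u\omega_u2^{-u})$. The lower bound on $\theta_j$ thus holds for the aggregate operator of Fonseca and Pinheiro too, with constants that depend on the weights.

The lower bounds are worst-case statements, and the unfavourable series depends on the smoother, on $\sigma$ and on $j$. They do not conflict with the simulations of Fonseca and Pinheiro, which use smooth curves and noise of finite rank. They also do not cover methods that choose the smoother from the whole sample. For instance, keeping one common set of wavelet coefficients applies the same linear map to every curve, and this cannot increase the dimension of the signal.

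We have not determined the largest index at which the lower bound holds, and this is why the exponents in (\ref{E:bounded}) differ. The minimax order of $\theta_j$ for $d<j\le(q+1)d$ also remains open. The sample sizes in Theorem \ref{T:sample} are sufficient, and we do not claim that they are necessary.

\begin{thebibliography}{99}\small
\bibitem{byz} Bathia, N., Yao, Q., Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. \emph{Annals of Statistics}, 38, 3352--3386.
\bibitem{cp} Chakraborty, A., Panaretos, V. M. (2022). Testing for the rank of a covariance operator. \emph{Annals of Statistics}, 50. arXiv:1901.02333.
\bibitem{dj96} Delyon, B., Juditsky, A. (1996). On minimax wavelet estimators. \emph{Applied and Computational Harmonic Analysis}, 3, 215--228.
\bibitem{dsh} Derumigny, A., Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics}, 51. arXiv:2006.00278.
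\bibitem{dj98} Donoho, D. L., Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{Annals of Statistics}, 26, 879--921.
\bibitem{fp} Fonseca, R. V., Pinheiro, A. (2018). Wavelet estimation of the dimensionality of curve time series. arXiv:1809.00737.
\bibitem{guth} Guth, L. (2016). A restriction estimate using polynomial partitioning. \emph{Journal of the American Mathematical Society}, 29, 371--413.
\bibitem{gk} Guth, L., Katz, N. H. (2015). On the Erd\H{o}s distinct distances problem in the plane. \emph{Annals of Mathematics}, 181, 155--190.
\bibitem{hv} Hall, P., Vial, C. (2006). Assessing the finite dimensionality of functional data. \emph{Journal of the Royal Statistical Society, Series B}, 68, 689--705.
\bibitem{hj} H\"ormann, S., Jammoul, F. (2022). Preprocessing noisy functional data: a multivariate perspective. \emph{Electronic Journal of Statistics}, 16. arXiv:2012.05824.
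\bibitem{klr} Kagan, A. M., Linnik, Yu. V., Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\bibitem{low} Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. \emph{Annals of Statistics}, 23, 824--835.
\bibitem{mak} Makovoz, Y. (1996). Random approximants and neural networks. \emph{Journal of Approximation Theory}, 85, 98--109.
\bibitem{mat} Matou\v sek, J. (1996). Improved upper bounds for approximation by zonotopes. \emph{Acta Mathematica}, 177, 55--73.
\bibitem{mcd} McDonald, R. P. (1965). Difficulty factors and non-linear factor analysis. \emph{British Journal of Mathematical and Statistical Psychology}, 18, 11--23.
\bibitem{sx} Siegel, J. W., Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24. arXiv:2101.12365.
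\bibitem{war} Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133, 167--178.
\end{thebibliography}

\end{document}
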